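# Tight Bounds for Non-Adaptively Testing Juntas with Few Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to $\epsilon$-test whether a boolean function of $n$ variables is a $k$-junta. Blais (*RANDOM*, 2008) gave a non-adaptive tester with $\tilde O(k^{3/2})/\epsilon$ queries, and used functions of $k+1$ variables to prove a non-adaptive lower bound of order $\min\big(\frac{k/\epsilon}{\log (k/\epsilon)},\frac{2^k}{k}\big)$.

We determine the non-adaptive query complexity up to a constant factor whenever $k<n\le 2k-\log(1/\epsilon)$ and $\epsilon\le 1/8$. With $d=n-k$ and $\lambda=\log(\epsilon2^n)$, it is $\Theta(\lambda\sqrt d\,\log(\lambda/d)/\epsilon)$. For $n=k+1$, this is $\Theta(k\log k/\epsilon)$ when $\epsilon\ge2^{-k/2}$, but only $\Theta(\log k\log\log k/\epsilon)$ when $\epsilon=k/2^k$.

We also give an adaptive tester with $O((n+d/\epsilon)\log^4n)$ queries. For $n=k+1$ and $\epsilon=1/k$, the gap between adaptive and non-adaptive junta testing is therefore nearly quadratic.

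## 1 Introduction

A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$ relevant variables. A function is *$\epsilon$-far* from being a $k$-junta if at least $\epsilon2^n$ of its values must be changed to turn it into one. An *$\epsilon$-tester* is a randomized algorithm with query access to $f$ that

1. accepts with probability at least $2/3$ if $f$ is a $k$-junta, and
2. rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from being a $k$-junta.

The tester is *non-adaptive* if it chooses all its queries before seeing any answer. Let $q(n,k,\epsilon)$ be the least number of queries made by a non-adaptive $\epsilon$-tester.

Upper bounds on $q(n,k,\epsilon)$ are usually stated for unbounded $n$. Several of the main lower bounds, however, use functions with very few variables to spare. In this article we ask how far the known bounds can be improved on such domains.

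**Background.** Fischer, Kindler, Ron, Safra, and Samorodnitsky [9] showed that $\tilde O(k^2)/\epsilon$ non-adaptive queries suffice for every $n$. Blais [3] reduced this to $\tilde O(k^{3/2})/\epsilon$. Extending the $\Omega(k)$ bound of Chockler and Gutfreund [7], he also proved that

$$q(k+1,k,\epsilon)=\Omega\Big(\min\Big\{\frac{k/\epsilon}{\log(k/\epsilon)},\ \frac{2^k}{k}\Big\}\Big).\tag{1}$$

The logarithm in (1) appears because $q$ queries can span about $q\log q$ edges of the hypercube. Blais asked whether $\tilde O(k/\epsilon)$ non-adaptive queries suffice, and whether adaptivity helps.

Adaptively, $O(k\log k+k/\epsilon)$ queries suffice [4], and $\Omega(k\log k)$ are needed for large $n$ [14]. Servedio, Tan, and Wright [15] obtained the first separation between the two models. They proved a non-adaptive lower bound of $\Omega\big(k\log k/(\epsilon^c\log(\log k/\epsilon^c))\big)$ for each constant $c<1$ and $k^{-o(1)}\le\epsilon\le o(1)$. Chen, Servedio, Tan, Waingarten, and Xie [6] then showed that the tester of [3] is optimal up to a factor polylogarithmic in $k/\epsilon$, provided that $n-k=\Omega(n)$. Their theorem does not cover $n=k+o(k)$, and its hidden factor exceeds $k^{3/2}$ when $\epsilon=2^{-\Omega(k)}$.

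Very small distances have recently been studied in other models. Bshouty and Haddad [5] gave an adaptive tester with $O(k2^k+1/\epsilon)$ queries. Bao, Gao, and Yao [1] determined the quantum query complexity for $n\ge2k$, and found that it depends on $k$ through $\log(2+\epsilon2^k)$.

**Our results and techniques.** Throughout the article, logarithms are in base 2 and

$$d=n-k,\qquad \lambda=\log(\epsilon2^n).$$

Our main result is a lower bound together with a matching algorithm.

**Theorem 1.1.** *If $\epsilon\le1/8$ and $k<n\le2k-\log(1/\epsilon)$, then*

$$q(n,k,\epsilon)=\Theta\Big(\frac{\lambda\sqrt d}{\epsilon}\,\log\frac{\lambda}{d}\Big).$$

The implied constants are absolute, and the upper limit on $n$ is equivalent to $\lambda\ge2d$. We note three consequences, all for $\epsilon\le1/8$.

- If $n=k+1$ and $\epsilon\ge2^{-k/2}$, the complexity is $\Theta(k\log k/\epsilon)$. So (1) can be improved by a factor of order $\log k\cdot\log(k/\epsilon)$, and by no more.
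- If $n=k+1$ and $\epsilon=k/2^k$, where the two terms of (1) meet, the complexity is $\Theta(2^k\log k\log\log k/k)$. Here the logarithm in (1) is about $k$, and an algorithm really can save almost all of this factor.
- If $\epsilon\ge2^{-k/2}$ and $d\le k/2$, the complexity is $\Theta(k\sqrt d\log(k/d)/\epsilon)$. In this range, $\tilde O(k)/\epsilon$ non-adaptive queries suffice exactly when $d$ is at most polylogarithmic in $k$.

The lower bound uses linear functions selected by an address. It replaces the count of edges in the proof of (1) by the rank of a matrix, which is at most the number of queries.

The upper bound queries affine subspaces that are unions of subcubes, so that one query serves many coordinates. The edge-isoperimetric inequality now works in the algorithm's favor. The same method solves a basic search problem. The *influence* of a coordinate is the probability that flipping it in a uniformly random input changes $f$.

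**Theorem 1.2.** *Let $8/2^n\le\eta\le1/4$ and $\mu=\log(\eta2^n)$. Consider the task of finding, for every coordinate $i$ of influence at least $\eta$, an edge in direction $i$ on which $f$ is not constant. To succeed with probability $2/3$, $\Theta(\mu\log\mu/\eta)$ non-adaptive queries are necessary and sufficient.*

By comparison, sampling each direction separately takes $O(n\log n/\eta)$ queries.

Our last result shows that (1) does not extend to adaptive testers on $k+1$ variables.

**Theorem 1.3.** *For all $1\le k<n$ and $0<\epsilon<1$, there is an adaptive $\epsilon$-tester that always accepts $k$-juntas and makes $O((n+d/\epsilon)\log^4n)$ queries.*

For $n=k+1$ and $\epsilon=1/k$, the adaptive complexity is thus $\tilde O(k)$, while the non-adaptive complexity is $\Theta(k^2\log k)$. The separation given by [4, 6] has exponent $3/2$.

**Organization.** Section 2 contains definitions and a structural lemma. The non-adaptive algorithms appear in Section 3, the lower bound in Section 4, and the adaptive algorithm in Section 5. Section 6 lists open problems.

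## 2 Preliminaries

**Notation.** We identify $\{0,1\}$ with $\mathbb F_2$. For $T\subseteq[n]$, let $\bar T=[n]\setminus T$. We write $x_T$ for the restriction of $x$ to $T$, and $E_T=\{x_T:x\in E\}$. Given weights $w_1,\dots,w_n$, let $w(T)=\sum_{i\in T}w_i$. An *$S$-subcube* is a set of points obtained by fixing all coordinates outside $S$.

**Twins and distance.** As in [7, 3], two points are *$i$-twins* if they differ in coordinate $i$ alone. A point is *sensitive* to $i$ if $f$ takes a different value on its $i$-twin. Let $e_i$ be the number of unordered pairs of $i$-twins on which $f$ differs. The influence of $i$ is then $e_i/2^{n-1}$.

The *minority set* of a subcube consists of the points where $f$ takes its less frequent value on that subcube, with ties broken arbitrarily. Let $\Delta(S)$ be the total size of the minority sets of the $S$-subcubes. This is the number of changes needed to make $f$ independent of $S$. Hence $\Delta$ is monotone, $\Delta(\{i\})=e_i$, and $f$ is $\epsilon$-far from being a $k$-junta if and only if $\Delta(S)\ge2^\lambda$ for every set $S$ of size $d$.

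**Isoperimetry.** We use the following classical inequality.

**Fact 2.1 (Harper [11], Bernstein [2], Hart [12]).** *A non-empty subset $A$ of a hypercube contains at most $\frac12|A|\log|A|$ pairs of twins.*

If $A$ is the minority set of an $S$-subcube, then $f$ differs on at least $|A|(|S|-\log|A|)\ge|A|$ pairs of twins in that subcube. Therefore

$$\Delta(S)\le\sum_{i\in S}e_i.\tag{2}$$

The next lemma says that many coordinates of very small influence must be sensitive at the same points. Bao, Gao, and Yao [1] apply Fact 2.1 to minority sets for a similar purpose.

**Lemma 2.2.** *Let $c\ge1$ and $|S|\ge2c+2$, and suppose that $e_i<2^c$ for every $i\in S$. Then*

- (i) *$\Delta(S)<2^{c+1}$, and*
- (ii) *at least $\Delta(S)/2$ points are sensitive to all but at most $2c+2$ coordinates of $S$.*

*Proof.* Let $s=|S|\ge4$, and let $A$ be the minority set of an $S$-subcube. Suppose that $|A|\ge2^{c+1}$. Since $|A|\le2^{s-1}$ and $a\mapsto a(s-\log a)$ is concave,

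$$\sum_{i\in S}e_i\ge\min\{2^{c+1}(s-c-1),\,2^{s-1}\}\ge s2^c,$$

where we used $s-c-1\ge s/2$ and $2^{s/2}\ge s$. This contradicts the hypothesis, so every minority set has size less than $2^{c+1}$.

By Fact 2.1, a minority point is therefore insensitive to at most $c+1$ coordinates of $S$ on average. Markov's inequality gives (ii). We also get $s2^c>\sum_{i\in S}e_i\ge\Delta(S)\,s/2$, which gives (i). $\square$

## 3 The Non-Adaptive Algorithm

All queries in this section are made by one procedure, the PROBE, which is described in Section 3.1. Section 3.2 uses it to find the influential coordinates, and Section 3.3 uses it to count the remaining relevant ones. We bound expected numbers of queries, and convert these to worst-case bounds at the end.

### 3.1 The Probe

For a set $T\subseteq[n]$ and an integer $b\ge1$, we define:

> PROBE$(T,b)$: Choose a uniformly random affine map $h:\mathbb F_2^{\bar T}\to\mathbb F_2^b$. Query every $x$ with $h(x_{\bar T})=0$.

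The probe makes $2^{n-b}$ queries in expectation, whatever the size of $T$. It *finds* a coordinate $i\in T$ if it queries a point sensitive to $i$. In that case it also queries the $i$-twin of this point, and so certifies that $i$ is relevant.

**Lemma 3.1.** *Let $E\subseteq\{0,1\}^n$ with $1\le|E|\le2^b$.*

- (i) PROBE$(T,b)$ *queries a point of $E$ with probability at least $|E_{\bar T}|/2^{b+1}$.*
- (ii) *There are weights $w_i\in[0,1]$ of total at most $b$ such that $|E_{\bar T}|\ge(1-w(T))|E|$ for every $T$. Coordinates that are constant on $E$ have weight $0$.*

*Proof.* The events $h(y)=0$, for $y\in E_{\bar T}$, are pairwise independent. Their probabilities sum to $\sigma=|E_{\bar T}|/2^b\le1$, so their union has probability at least $\sigma-\sigma^2/2\ge\sigma/2$. This proves (i).

For (ii) we use a halving argument familiar from recursive teaching [8]. Split $E$ along a non-constant coordinate, keep the smaller part, and repeat until one point $x$ remains. The set $K_x$ of coordinates used has size at most $b$, and it distinguishes $x$ from every other point of $E$. Remove $x$ and start again. This orders $E$ so that each $K_x$ distinguishes $x$ from all later points.

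Let $w_i$ be the fraction of points $x\in E$ with $i\in K_x$. At least $(1-w(T))|E|$ points satisfy $K_x\cap T=\emptyset$, and these points have distinct restrictions to $\bar T$. $\square$

For a given $b$, put $\theta_i=\min\{1,e_i/2^b\}$. Applying the lemma to $\theta_i2^b$ points that are sensitive to $i$ and have $x_i=0$ gives the following.

**Corollary 3.2.** *For each coordinate $i$ there are weights in $[0,1]$, of total at most $b$ and with $w_i=0$, such that for every $T\ni i$,* PROBE$(T,b)$ *finds $i$ with probability at least $\theta_i(1-w(T))/2$.*

### 3.2 The Search for Influential Coordinates

By Corollary 3.2 and a union bound, $O(b\log n)$ probes find every coordinate with $e_i\ge2^b$. The SWEEP in Fig. 1 replaces $\log n$ by $\log 2b$. Its first stage leaves only $\mathrm{poly}(b)$ coordinates for the union bound.

> SWEEP$(b)$
>
> *Additional parameters:* $s=1000b^3$, $r=\lceil640\,b\ln(20b)\rceil$
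>
> 1. Assign each coordinate independently and uniformly to one of $s$ blocks.
> 2. Repeat $r$ times: form $T$ by including each *block* independently with probability $1/(4b)$, and run PROBE$(T,b)$.
> 3. Repeat $r$ times: form $T$ by including each *coordinate* independently with probability $1/(4b)$, and run PROBE$(T,b)$.

**Fig. 1.** The sweep.

**Proposition 3.3.** *With probability at least $1-1/(100b)$,* SWEEP$(b)$ *finds every coordinate in $S=\{i:2^b\le e_i<2^{2b}\}$.*

*Proof.* We first show that Step 2 is likely to miss at most $s(4b+2)$ coordinates of $S$. We may assume that $|S|\ge4b+2$. Since $\Delta(S)\ge2^b$, Lemma 2.2 with $c=2b$ provides a set $E$ of $2^{b-1}$ points, each sensitive to all but at most $4b+2$ coordinates of $S$. Let $w$ be the weights that Lemma 3.1 assigns to $E$.

For a non-empty block $B$, let $i_B$ be a coordinate of largest weight in $B$. Then

$$w(B\setminus\{i_B\})^2\le\sum_{i\in B}w_i\,(w(B)-w_i).$$

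The sum of the right-hand side over all blocks has expectation at most $b^2/s$. So, except with probability $4b^2/s=1/(250b)$, every block satisfies $w(B\setminus\{i_B\})\le1/2$. Fix such a partition.

Deleting one coordinate shrinks a projection by a factor of at most 2. For $T\supseteq B$ we therefore have

$$|E_{\bar T}|\ge\tfrac12\big(1-w(T\setminus\{i_B\})\big)|E|\ge\tfrac12\big(\tfrac12-w(T\setminus B)\big)|E|.$$

Given that $T\supseteq B$ in Step 2, the expectation of $w(T\setminus B)$ is at most $1/4$, so that of $|E_{\bar T}|$ is at least $|E|/8$. By Lemma 3.1(i), each repetition both includes $B$ and queries a point of $E$ with probability at least $\frac1{4b}\cdot\frac1{32}=\frac1{128b}$. Such a repetition finds all but at most $4b+2$ coordinates of $S\cap B$. Every non-empty block gets one, except with probability $se^{-r/(128b)}$.

By Corollary 3.2, each repetition in Step 3 finds any given $i\in S$ with probability at least $\frac1{4b}\cdot\frac38>\frac1{128b}$. We take a union bound over the coordinates missed in Step 2. The total failure probability is at most

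$$\frac1{250b}+s(4b+3)e^{-r/(128b)}\le\frac1{250b}+\frac{7000b^4}{(20b)^5}<\frac1{100b}.\qquad\square$$

Let SEARCH$(b)$ run SWEEP$(b')$ for each $b'\in\{b,2b,4b,\dots\}$ with $b'<n$. Summing the failure probabilities and the costs gives the next statement.

**Proposition 3.4.** *With probability at least $49/50$,* SEARCH$(b)$ *finds every coordinate with $e_i\ge2^b$. It makes $O(2^{n-b}\,b\log2b)$ queries in expectation.*

### 3.3 The Junta Test

In this subsection we assume that $\lambda\ge2d$ and set $b=\lfloor\lambda\rfloor-1\ge1$. A probe with this parameter costs at most $4/\epsilon$ queries in expectation. Let

$$g(u)=\min\{u^{-1/2},u^{-1.1}\}.$$

Part (ii) of the next lemma is a reweighted form of the structural lemma of Blais [3, Lemma 3.9].

**Lemma 3.5.** *Let $f$ be $\epsilon$-far from being a $k$-junta. Then*

- (i) *fewer than $2\lambda$ coordinates have $\theta_i<1$, and*
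- (ii) *for some $l\in[d]$, at least $k+l$ coordinates have $\theta_i\ge g(l/\sqrt d)/(12\sqrt d)$.*

*Proof.* If (i) fails, Lemma 2.2 with $c=\lambda-1$ gives a set $S$ with $|S|\ge2\lambda\ge d$ and $\Delta(S)<2^\lambda$. This is impossible.

For (ii), inequality (2) shows that the $d$ smallest values $\theta_i$ sum to at least 1. On the other hand, $g$ is decreasing, so $\sum_{l\ge1}g(l/\sqrt d)\le\sqrt d\int_0^\infty g=12\sqrt d$. Hence the $(k+l)$-th largest value meets the stated bound for some $l\in[d]$. $\square$

As in [3], a larger $l$ means that the coordinates are harder to find, but that a rougher count of them is enough. The JUNTATEST in Fig. 2 examines nested random samples of the coordinates, spending more on each coordinate as the sample shrinks. It combines the counts in the spirit of multilevel Monte Carlo estimation [10]. The number $L_j$ is a lower estimate of the number of relevant coordinates in $N_j$. The constant $C$ is absolute and sufficiently large.

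> JUNTATEST$(f,k,\epsilon)$
>
> *Additional parameters:* $J=\lfloor0.6\log\lambda\rfloor$, $\ t=C\sqrt d\,\ln(\lambda/d)$, $\ a_j=C\lambda(2/5)^j$, $\ c_j=20(j+1)$, $\ \varphi_j(x)=\max\{0,\,3x-c_j\sqrt x\}$, $\ \tau_0=d$, and $\tau_j=d/3^j-c_j\sqrt{d/3^j}$ for $j\ge1$
>
> 1. Run SEARCH$(b)$.
> 2. Let $U_0=[n]$. For $j<J$, form $U_{j+1}$ by keeping each element of $U_j$ independently with probability $1/3$.
> 3. For each *level* $j=0,\dots,J$, repeat $\lceil8a_j2^jt\rceil$ times: form $T$ by including each element of $U_j$ independently with probability $1/(2a_j)$, and run PROBE$(T,b)$.
> 4. Let $N_j$ be the set of coordinates of $U_j$ found neither in Step 1 nor at a level below $j$. Let $F_j$ be the set of coordinates of $N_j$ found at level $j$.
> 5. Let $L_J=|F_J|$, and $L_j=|F_j|+\varphi_j(L_{j+1})$ for $j<J$.
> 6. **Reject** if $|N_j|-L_j<\tau_j$ for some $j$; otherwise **accept**.

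**Fig. 2.** The junta test.

Both proofs below use two observations. First, each $\varphi_j$ is non-decreasing. Second, given everything up to and including level $j$, the set $N_{j+1}$ contains each element of $N_j\setminus F_j$ independently with probability $1/3$.

**Proposition 3.6 (Completeness).** *The* JUNTATEST *accepts every $k$-junta with probability at least $0.95$.*

*Proof.* Let $W_j$ be the number of relevant coordinates in $N_j$. Fix $j<J$ and let $y=W_j-|F_j|$. Conditionally, $3W_{j+1}$ has mean $y$ and variance $2y$. By Chebyshev's inequality, $3W_{j+1}\le y+\frac12c_j\sqrt y$ except with probability $8/c_j^2$.

This inequality implies that $\varphi_j(W_{j+1})\le y$. The implication is immediate if $y\ge3W_{j+1}$, and otherwise it follows from $\sqrt y\le2\sqrt{W_{j+1}}$. If the inequality holds at every level, downward induction gives $L_j\le W_j$ for all $j$.

Now fix a set $I$ of $d$ irrelevant coordinates. They are never found, so $|N_j|-W_j\ge|I\cap U_j|$. We have $|I\cap U_0|=\tau_0$. For $j\ge1$, Chebyshev's inequality gives $|I\cap U_j|\ge\tau_j$ except with probability $1/c_j^2$. The test therefore rejects with probability at most $\sum_j9/c_j^2<0.05$. $\square$

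**Proposition 3.7 (Soundness).** *If $f$ is $\epsilon$-far from being a $k$-junta, the* JUNTATEST *rejects it with probability at least $0.95$.*

*Proof.* Take $l$ from Lemma 3.5, and put $u=l/\sqrt d$ and $\theta=g(u)/(12\sqrt d)$. Let $G$ be a set of $k+l$ coordinates with $\theta_i\ge\theta$. By Proposition 3.4 and Lemma 3.5(i), Step 1 misses fewer than $2\lambda$ coordinates, except with probability $1/50$. We condition on such an outcome of Step 1, and define

$$X_j=|G\cap N_j|,\qquad Y_j=|G\cap(N_j\setminus F_j)|,\qquad D_j=\max\{0,X_j-L_j\},\qquad y_j=3^j\,\mathbf E[Y_j].$$

*Missed coordinates.* Fix $i\in G$, take its weights from Corollary 3.2, and condition on $i\in U_j$. Then $w(U_j)$ is a sum of independent variables in $[0,1]$ with mean at most $\lambda/3^j\le a_j/6$. By the Chernoff bound, it exceeds $a_j$ with probability at most $2^{-a_j}$. When $w(U_j)\le a_j$, each probe at level $j$ independently finds $i$ with probability at least $\theta/(8a_j)$. Since $(5/2)^J\le\lambda^{0.8}$, we obtain

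$$y_j\le2\lambda\,e^{-2^jt\theta}+2\lambda\,2^{-C\lambda^{0.2}}.\tag{3}$$

*Loss in the count.* We have $|F_j|\ge X_j-Y_j$, so $D_J\le Y_J$. For $j<J$, we also have $L_{j+1}\ge X_{j+1}-D_{j+1}\ge0$, and monotonicity of $\varphi_j$ gives

$$D_j\le|Y_j-3X_{j+1}|+c_j\sqrt{X_{j+1}}+3D_{j+1}.$$

Given $Y_j$, the variable $X_{j+1}$ is binomial with parameters $Y_j$ and $1/3$. The first two terms on the right thus have total expectation at most $(\sqrt2+c_j/\sqrt3)\sqrt{\mathbf E[Y_j]}\le c_j\sqrt{\mathbf E[Y_j]}$. Hence, for every level $p$,

$$3^p\,\mathbf E[D_p]\le\sum_{j=p}^{J-1}c_j3^{j/2}\sqrt{y_j}\ +\ y_J.\tag{4}$$

*Choice of level.* If $u\ge1$ and $j=\lfloor1.1\log u\rfloor$, then $3^{j/2}\le u^{0.88}$. So there is an absolute constant $u_0\ge2$, independent of $C$, such that $2c_j3^{j/2}\le u/2$ whenever $u\ge u_0$. Let $p=\lfloor1.1\log u\rfloor$ if $u\ge u_0$, and $p=0$ otherwise. Since $u\le\sqrt d$, we have $p\le J$.

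Put $v=\min\{u,1\}$. Checking the cases $u\le1$, $1<u<u_0$, and $u\ge u_0$ shows that

$$2^pg(u)\ge u_0^{-1.1}/\sqrt v\qquad\text{and}\qquad c_p3^{p/2}v\le20u.\tag{5}$$

*Estimating the loss.* We claim that $3^p\,\mathbf E[D_p]\le l/100$ when $C$ is large. We substitute (3) into (4) and bound the resulting terms separately.

Let $K=C/(12u_0^{1.1})$. For $j=p+h$, put $z=K2^h/\sqrt v\ge1$. By (5) and $d/\lambda\le1/2$,

$$2\lambda e^{-2^jt\theta}\le2\lambda(d/\lambda)^z\le4d\,2^{-z}.$$

We have $2^{-z/2}\le8/z^2$ and $c_{p+h}\le(h+1)c_p$. So the first term of (3) contributes to the sum in (4) at most

$$2\sqrt d\,c_p3^{p/2}\cdot\frac{8v}{K^2}\sum_{h\ge0}(h+1)\Big(\frac{\sqrt3}{4}\Big)^h\le\frac{1280\,l}{K^2}.$$

The second term of (3) contributes at most $\mathrm{poly}(\lambda)\,2^{-C\lambda^{0.2}/2}$ to the right-hand side of (4). Finally, $g(u)\ge d^{-0.55}$ and $2^J\ge\lambda^{0.6}/2$, so the first term of (3) contributes at most $2\lambda e^{-C\lambda^{0.05}/36}$ to $y_J$. The last two bounds tend to 0 as $C\to\infty$, uniformly over $\lambda\ge2$. Since $l\ge1$, the claim follows.

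*Rejection.* By Markov's inequality, $3^pD_p<l/2$ except with probability $1/50$. In addition,

$$|N_p|-L_p\le|U_p\setminus G|+D_p.$$

If $p=0$, the right-hand side is less than $(d-l)+l/2<\tau_0$, and the test rejects.

If $p\ge1$, Chebyshev's inequality gives $3^p|U_p\setminus G|\le d-l+c_p3^{p/2}\sqrt d$ except with probability $1/400$. The choice of $u_0$ ensures that $2c_p3^{p/2}\sqrt d\le l/2$. Thus

$$3^p(|N_p|-L_p)<d-l/2+c_p3^{p/2}\sqrt d\le3^p\tau_p,$$

and the test again rejects. The total failure probability is at most $1/50+1/50+1/400<0.05$. $\square$

We can now prove the upper bounds.

*Proof (of the upper bounds in Theorems 1.1 and 1.2).* No query of the JUNTATEST depends on an answer. Step 3 makes $O(\lambda t)$ probes, because $a_j2^j=C\lambda(4/5)^j$. Step 1 makes $O(\lambda\log\lambda/\epsilon)$ queries in expectation, and $\log\lambda=\log(\lambda/d)+\log d=O(t)$. The expected total is therefore $O(\lambda\sqrt d\log(\lambda/d)/\epsilon)$.

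For Theorem 1.2, run SEARCH$(\lfloor\mu\rfloor-1)$. A coordinate of influence at least $\eta$ has $e_i\ge2^{\mu-1}$, so Proposition 3.4 applies.

In both cases, we halt without querying if the number of chosen queries exceeds 50 times its expectation. This adds at most $1/50$ to the error probability. $\square$

## 4 The Lower Bound

We construct distributions $\mathcal D_{yes}$ and $\mathcal D_{no}$ that no small fixed set of queries can distinguish. As in Chen et al. [6], the two differ slightly in the number of coordinates that are only occasionally active. Our functions select a parity by an address, a form also used for quantum lower bounds in [1].

Let $\epsilon\le1/8$. Until the final proof of this section, we assume that $\lambda\ge K_0d$ for a sufficiently large absolute constant $K_0$. Put

$$t=\lfloor\log(1/(8\epsilon))\rfloor,\qquad m=n-t,\qquad a=\lceil\log m\rceil,\qquad N=m-a,\qquad l=\lceil\sqrt d\,\rceil.$$

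Then $m\ge\lambda+3$, $2^{-t}\le16\epsilon$, $N\ge\lambda/2$, and $N\le2^a\le4N$. Write an input as $(u,\alpha,x)$, with *gate* $u\in\{0,1\}^t$, *address* $\alpha\in\{0,1\}^a$, and *data* $x\in\mathbb F_2^N$.

Given $\pi\in[0,1]$, we draw a function as follows. Each data coordinate is independently *heavy* with probability $1/2$, *null* with probability $\pi/2$, and *light* otherwise. For every address $\alpha$ and data coordinate $i$, draw an independent bit $s_{\alpha,i}$. It equals 1 with probability $1/2$ if $i$ is heavy, $1/(2l)$ if $i$ is light, and $0$ if $i$ is null. Finally, choose $z\in\{0,1\}^t$ uniformly, and set

$$f(u,\alpha,x)=\begin{cases}\langle s_\alpha,x\rangle&\text{if }u=z,\\0&\text{otherwise.}\end{cases}$$

The distributions $\mathcal D_{yes}$ and $\mathcal D_{no}$ use the parameters

$$\pi_{yes}=\frac{2(d+100l)}{N}\qquad\text{and}\qquad\pi_{no}=\frac{2\max\{0,d-100l\}}{N}.$$

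Note that $2d/N\le\pi_{yes}\le1/2$, and that $\delta=\pi_{yes}-\pi_{no}$ is at most $800\sqrt d/N$.

**Lemma 4.1.** *A function drawn from $\mathcal D_{yes}$ is a $k$-junta with probability at least $19/20$. A function drawn from $\mathcal D_{no}$ is $\epsilon$-far from being a $k$-junta with probability at least $19/20$.*

*Proof.* Under $\mathcal D_{yes}$, the number of null coordinates has mean $d+100l$ and variance at most $101l^2$. It is at least $d$ except with probability $101/100^2$, which proves the first claim.

Under $\mathcal D_{no}$, consider three events.

- (a) There are at most $d-l$ null coordinates. This is certain if $\pi_{no}=0$. Otherwise it fails with probability at most $1/99^2$, by Chebyshev's inequality.
- (b) The vectors $s_\alpha$ are non-zero and distinct. This fails with probability at most $(4N)^2(3/4)^N$.
- (c) For every set $L$ of $l$ non-null data coordinates, at least a quarter of the vectors $s_\alpha$ are non-zero on $L$. Given the types, each $s_\alpha$ is independently non-zero on $L$ with probability at least $1-e^{-1/2}>0.35$. By Hoeffding's inequality, (c) fails with probability at most $N^le^{-N/50}$.

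Since $l\le2\sqrt N$ and $K_0$ is large, all three events hold with probability at least $19/20$. Assume that they do, and let $S$ be a set of $d$ coordinates.

By (b), each gate coordinate has $e_i=2^{m-1}$ and each address coordinate has $e_i=2^{m-2}$. If $S$ contains neither kind, then by (a) it contains $l$ non-null data coordinates. By (c), for at least a quarter of the addresses $\alpha$, the function is then balanced on every $S$-subcube with gate $z$ and address $\alpha$. In all cases, $\Delta(S)\ge2^{m-3}\ge2^\lambda$. $\square$

Fix a set of $q$ queries, and let $H$ be the set of heavy coordinates. For each address $\alpha$, let $M_\alpha$ be the matrix whose rows are the data parts of the queries with gate $z$ and address $\alpha$. The answers to these queries form the vector $M_\alpha s_\alpha$. All queries with another gate are answered by 0.

Call the pair $(\alpha,i)$ *exposed* if column $i$ of $M_\alpha$ is not in the span of the heavy columns. Let $r_i$ be the number of addresses $\alpha$ for which $(\alpha,i)$ is exposed. These numbers depend only on $(z,H)$, which has the same law under both distributions.

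Exposed pairs play the role that twins play in [3], but their expected number is linear in $q$. The proof is the sampling argument of Karger, Klein, and Tarjan [13], applied to columns instead of edges.

**Lemma 4.2.** $\mathbf E\big[\sum_ir_i\big]\le16\epsilon q$.

*Proof.* Fix $z$ and $\alpha$. Call a column of $M_\alpha$ *new* if it is not in the span of the heavy columns that precede it. Whether a column is new is independent of whether it is heavy. So the expected numbers of new heavy columns and of new non-heavy columns are equal.

The new heavy columns are linearly independent, so there are no more of them than there are rows. Every exposed column is new and non-heavy. Given $z$, the expectation of $\sum_ir_i$ is thus at most the number of queries with gate $z$. That number has mean $q2^{-t}\le16\epsilon q$. $\square$

**Lemma 4.3.** *The total variation distance $\gamma$ between the answers under $\mathcal D_{yes}$ and under $\mathcal D_{no}$ satisfies*

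$$\gamma^2\le10^6\Big(\sqrt{\frac dN}+\frac{16\epsilon q}{N\sqrt d\,\log(N/d)}\Big).$$

*Proof.* Condition on $(z,H)$. The heavy coordinates contribute to $M_\alpha s_\alpha$ a uniformly random vector in the span of the heavy columns, independently for each $\alpha$. Adding columns from this span does not change the distribution of that vector. So the answers can be generated from the exposed bits $s_{\alpha,i}$ alone, by a randomized procedure that does not depend on $\pi$. It suffices to compare the laws of the exposed bits.

Bits that belong to different non-heavy coordinates are independent. The $r_i$ exposed bits of such a coordinate $i$ are all set to 0 with probability $\pi$. Otherwise they are independent with mean $1/(2l)$. Let

$$\beta_i=\big(1-\tfrac1{2l}\big)^{r_i}\ge2^{-r_i/l}.$$

Separating the all-zero outcome from the others, the $\chi^2$-divergence of the no-law of these bits from their yes-law is

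$$\chi_i^2=\delta^2\Big(\frac{(1-\beta_i)^2}{\pi_{yes}+(1-\pi_{yes})\beta_i}+\frac{1-\beta_i}{1-\pi_{yes}}\Big)\le\frac{3\delta^2}{\max\{\pi_{yes},\beta_i\}}.$$

Put $r^*=\frac l2\log(N/d)$. If $r_i\le r^*$, then $\beta_i\ge\sqrt{d/N}$. At most $\sum_ir_i/r^*$ coordinates have $r_i>r^*$, and for these we use $\pi_{yes}\ge2d/N$. Hence

$$\sum_{i\notin H}\chi_i^2\le3\delta^2\Big(N\sqrt{\frac Nd}+\frac{N\sum_ir_i}{2d\,r^*}\Big)\le2\cdot10^6\Big(\sqrt{\frac dN}+\frac{\sum_ir_i}{Nl\log(N/d)}\Big).$$

Relative entropy is additive over independent coordinates, and is at most the $\chi^2$-divergence. By Pinsker's inequality, the square of the conditional total variation distance is at most half of the last expression. We finish by averaging over $(z,H)$, using Jensen's inequality and Lemma 4.2. $\square$

These lemmas complete the proof of the main result.

**Theorem 1.1.** *If $\epsilon\le1/8$ and $k<n\le2k-\log(1/\epsilon)$, then $q(n,k,\epsilon)=\Theta(\lambda\sqrt d\log(\lambda/d)/\epsilon)$.*

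*Proof.* The upper bound was proved in Section 3. For the lower bound, suppose first that $\lambda\ge K_0d$. By Lemma 4.1, the acceptance probabilities of a tester under the two distributions differ by at least $1/3-1/10>1/5$. The same is true for some fixed choice of its random bits. For large $K_0$ we have $10^6\sqrt{d/N}\le1/50$, so Lemma 4.3 forces $q=\Omega(N\sqrt d\log(N/d)/\epsilon)$. Since $N\ge\lambda/2$, this is the required bound.

Now suppose that $2d\le\lambda<K_0d$. The required bound is then $\Omega(\lambda^{3/2}/\epsilon)$. Put $\kappa=\lambda-d\ge\lambda/2$. Adding irrelevant variables does not change the distance of a function from the $k$-juntas, so $q(n,k,\epsilon)$ is non-decreasing in $n$.

If $\kappa\ge K_0$, let $d'=\lfloor\kappa/K_0\rfloor\in[d]$. The first case applies to $k+d'$ variables, since $\log(\epsilon2^{k+d'})=\kappa+d'\ge K_0d'$. It gives a lower bound of $\Omega(\kappa^{3/2}/\epsilon)$.

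If $\kappa<K_0$, we need only show that $q=\Omega(1/\epsilon)$. Choose $z\in\{0,1\}^t$ at random. Let $f$ be the parity of the last $n-t$ variables when the first $t$ variables equal $z$, and 0 otherwise. Every coordinate has $e_i=2^{n-t-1}\ge\epsilon2^n$, so $f$ is $\epsilon$-far from being a $k$-junta. A set of $q$ queries distinguishes $f$ from the zero function with probability at most $16\epsilon q$, and this probability must be at least $1/3$. $\square$

*Proof (of the lower bound in Theorem 1.2).* A function is $(\eta/2)$-far from being an $(n-1)$-junta exactly when all its coordinates have influence at least $\eta$. A search algorithm therefore yields a tester, which rejects when it finds a non-constant edge in every direction. Apply Theorem 1.1 with $d=1$, $\epsilon=\eta/2$, and $\lambda=\mu-1\ge2$. $\square$

## 5 The Adaptive Algorithm

The adaptive tester uses the independence test of [9] and binary search, as in [4]. The additional step is to reuse *both* points of every pair on which $f$ differs, so that one such pair can lead to many relevant coordinates. The algorithm is given in Fig. 3.

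> ADAPTIVETEST$(f,k,\epsilon)$
>
> *Additional parameters:* $h=\lceil\log n\rceil$, $K=2(h+1)^3$, $R=\lceil2Kd\ln(3n)/\epsilon\rceil$
>
> 1. In each of $R$ rounds, let $S$ be the set of coordinates not yet found. If $S\ne\emptyset$, halve it repeatedly to obtain a binary tree of depth at most $h$ whose leaves are singletons. Then call EXPLORE$(x,S)$ with $x$ uniformly random.
> 2. **Reject** if more than $k$ coordinates have been found; otherwise **accept**.
>
> EXPLORE$(x,A)$
>
> 1. Draw $y$ uniformly from the $A$-subcube containing $x$. If $f(x)=f(y)$, return. Otherwise the call *succeeds* with the pair $\{x,y\}$.
> 2. If $K$ earlier calls at $A$ succeeded in this round, return.
> 3. If this is the first success at $A$ in this round, find a relevant coordinate in $A$ by binary search between $x$ and $y$.
> 4. For each child $A'$ of $A$, call EXPLORE$(x,A')$ and EXPLORE$(y,A')$.

**Fig. 3.** The adaptive test.

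The *uncapped* process is the one in which Step 2 of EXPLORE is omitted. In expectation, it does as well at each node as a fresh independence test.

**Lemma 5.1.** *Let $\Gamma$ be a non-empty union of $A$-subcubes, and start the uncapped process at $A$ from a uniform point of $\Gamma$. Let $B$ be $A$ or one of its descendants. The expected number of successes at $B$ equals the probability that rerandomizing the coordinates in $B$ of a uniform point of $\Gamma$ changes $f$.*

*Proof.* Let $x,y\in\Gamma$ lie in a common $B$-subcube, with $f(x)\ne f(y)$. We show by induction that the expected number of successes at $B$ with the pair $\{x,y\}$ is $2/(|\Gamma|2^{|B|})$. Summing over pairs then proves the lemma.

The claim is clear for $B=A$. Assume it for $B$, and let $\nu(x)$ be the fraction of the $B$-subcube of $x$ on which $f$ differs from $f(x)$. For a child $B'$ of $B$, the expected number of calls EXPLORE$(x,B')$ is $2\nu(x)/|\Gamma|$. So if $x,y$ lie in a common $B'$-subcube and $f(x)\ne f(y)$, the expected number of successes at $B'$ with this pair is

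$$\frac{2(\nu(x)+\nu(y))}{|\Gamma|\,2^{|B'|}}.$$

The two points lie in the same $B$-subcube and have opposite values, so $\nu(x)+\nu(y)=1$. $\square$

**Lemma 5.2.** *In each round, every $i\in S$ is found with probability at least $e_i/(2^{n+1}K)$.*

*Proof.* Consider the uncapped process on the path $S=A_0\supset A_1\supset\dots\supset\{i\}$. Fix a node $A_p$ on this path. For $j\le p$, let $\psi_j(x)$ be the expected number of successes at $A_p$ produced by EXPLORE$(x,A_j)$. Then $\psi_p(x)\le1$, and for $j<p$,

$$\psi_j(x)\le\psi_{j+1}(x)+\mathbf E_y[\psi_{j+1}(y)]\le\psi_{j+1}(x)+1.$$

Here $y$ is uniform in the $A_j$-subcube of $x$, and the last step uses Lemma 5.1. So any call on the path produces at most $(h+1)^2$ successes on the path in expectation.

Let $Z$ be the number of successes at $\{i\}$, and $Z^*$ the total number on the path. By Lemma 5.1, $\mathbf E[Z]=e_i/2^n$. Each potential call at $\{i\}$ is the end of a chain of calls, specified by choosing the first or second point at each step.

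Condition on all calls of one chain succeeding, and on their pairs. Every other call on the path arises from one of at most $h$ calls that branch off the chain, and these use fresh randomness. The conditional expectation of $Z^*$ is thus at most $(h+1)+h(h+1)^2\le K/2$.

Summing over chains gives $\mathbf E[ZZ^*]\le\frac K2\mathbf E[Z]$, and hence $\mathbf E[Z\cdot\mathbf 1_{Z^*>K}]\le\frac12\mathbf E[Z]$. Since $Z\le Z^*$,

$$\Pr[Z\ge1\text{ and }Z^*\le K]\ge\frac{\mathbf E[Z]}{2K}.$$

On this event the cap has no effect on the path. The actual process, run with the same random choices, therefore finds $i$. $\square$

*Proof (of Theorem 1.3).* Only relevant coordinates are found, so $k$-juntas are always accepted. If $f$ is $\epsilon$-far from being a $k$-junta, then by (2) at least $k+1$ coordinates have $e_i/2^n\ge\epsilon/d$. By Lemma 5.2, each of them is missed in all $R$ rounds with probability at most $1/(3n)$. So the test rejects with probability at least $2/3$.

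A node with a success in some round contains a coordinate that is first found in that round. There are therefore at most $n(h+1)$ such nodes over all rounds. Each accounts for one binary search and at most $4K$ further calls. The total number of queries is $O(R+nhK)=O((n+d/\epsilon)\log^4n)$. $\square$

## 6 Conclusion

Theorem 1.1 separates the factor $k^{3/2}$ of [3, 6] into two parts. Within the range of the theorem, one part is $\log(\epsilon2^n)$ and the other is $\sqrt{n-k}$, and each can be much smaller than its largest value.

We have not determined the complexity for $n>2k-\log(1/\epsilon)$. The lower bound does carry over, by monotonicity in $n$. With $\kappa=\log(\epsilon2^k)$, taking $d=\lfloor\kappa\rfloor$ gives $q(n,k,\epsilon)=\Omega(\kappa^{3/2}/\epsilon)$ for all $n\ge2k$ and $2^{1-k}\le\epsilon\le1/8$.

**Open Problem 6.1.** *Let $n\ge2k$ and $1\le\kappa=o(k)$. Do $\kappa^{3/2}\,\mathrm{polylog}(k)/\epsilon$ non-adaptive queries suffice?*

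The obstacle for our algorithm is that each irrelevant coordinate in $T$ makes half of the queries of a probe redundant.

**Open Problem 6.2.** *What is the adaptive query complexity of testing $k$-juntas on $k+1$ variables, up to a constant factor?*

## References

1. Jinge Bao, Minbo Gao, and Penghui Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.
2. Arthur J. Bernstein. Maximally connected arrays on the $n$-cube. *SIAM J. Appl. Math.*, 15(6):1485–1489, 1967.
3. Eric Blais. Improved bounds for testing juntas. In *Proc. 12th Workshop RANDOM*, 2008.
4. Eric Blais. Testing juntas nearly optimally. In *Proc. 41st Symposium on Theory of Computing*, 2009.
5. Nader H. Bshouty and George Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.
6. Xi Chen, Rocco A. Servedio, Li-Yang Tan, Erik Waingarten, and Jinyu Xie. Settling the query complexity of non-adaptive junta testing. In *Proc. 32nd Computational Complexity Conference*, pages 26:1–26:19, 2017.
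7. Hana Chockler and Dan Gutfreund. A lower bound for testing juntas. *Information Processing Letters*, 90(6):301–305, 2004.
8. Thorsten Doliwa, Gaojian Fan, Hans Ulrich Simon, and Sandra Zilles. Recursive teaching dimension, VC-dimension and sample compression. *J. Mach. Learn. Res.*, 15, 2014.
9. Eldar Fischer, Guy Kindler, Dana Ron, Shmuel Safra, and Alex Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68(4):753–787, 2004.
10. Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.
11. Larry H. Harper. Optimal assignments of numbers to vertices. *SIAM J. Appl. Math.*, 12(1):131–135, 1964.
12. Sergiu Hart. A note on the edges of the $n$-cube. *Disc. Math.*, 14:157–163, 1976.
13. David R. Karger, Philip N. Klein, and Robert E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2):321–328, 1995.
14. Mert Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proc. 59th Symposium on Foundations of Computer Science*, 2018.
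15. Rocco A. Servedio, Li-Yang Tan, and John Wright. Adaptivity helps for testing juntas. In *Proc. 30th Computational Complexity Conference*, 2015.
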